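# Statistical versus Computational Differential Privacy in Linear Bandits with Exact Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for private bandits rely on a published action showing which arm was observed. We show that when an action spreads weight over many arms, this can be computationally hard to determine, and the minimax regret changes as a result.

Each of $T$ users has $K$ potential rewards on a polynomially fine grid, and her whole reward vector is protected. The agent publishes a vector of $B$-bit weights and observes the weighted reward exactly. For the hypercube action set, with $\log(KT)\lesssim B\le K$, $\varepsilon\le1$ and $0<\delta\le1/T$, the minimax regret under $(\varepsilon,\delta)$-differential privacy (DP) is, up to logarithms,
$$\min\Big\{T,\ \sqrt{KT/B}+\frac{K}{\varepsilon\sqrt B}\Big\}.$$
Now require privacy only against polynomial-size observers. Under the learning with errors (LWE) assumption, for $B\ge K^{\Omega(1)}$ and $T\le K^{O(1)}$, the privacy term falls to $\sqrt K/\varepsilon$, which is again tight.

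On an explicit class of instances on the $\ell_1$ ball, with $K=T^{10}$, $B=T$ and $\varepsilon=1$, the gap is far larger. Computational DP allows regret $O(\log^2T)$ under LWE. Statistical DP with $\delta\le 1/(4T)$ forces regret $\Omega(T)$, even in its joint version. Any efficient computationally private policy with negligible $\delta$ and sublinear regret on this class yields oblivious transfer. Neither problem involves cryptography in its definition.

**Contents**

1. Preliminaries
2. Warm Up: Reading Arms in Secret
3. General Case: Lower Bounds on the Cube
4. Structured Case: Linear versus Polylogarithmic Regret

## 1 Preliminaries

As in [Zho], a user is a vector of $K$ potential rewards. We let the agent divide its action among the arms, which gives the linear bandit of Algorithm 1.

**Algorithm 1** Linear Bandit Protocol

1. **Input:** a policy $\pi$, an action set $\mathcal A$ and users $X=(x_1,\dots,x_T)$.
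2. **for** $t=1,\dots,T$ **do**
3. &emsp;The policy chooses $a_t\in\mathcal A$ from its past observations and private coins.
4. &emsp;It observes $r_t=\langle a_t,x_t\rangle$.
5. **end for**

Throughout, $K$ is a power of two, $T\ge2$, and $M$ is the least power of two with $M\ge TK^4$. Users lie in $\mathcal X=([-1,1]\cap M^{-1}\mathbb Z)^K$. The action set is the ball or the cube with $B$-bit weights:
$$\mathcal A_1=\{a\in2^{-B}\mathbb Z^K:\|a\|_1\le1\},\qquad \mathcal A_\infty=\{a\in2^{-B}\mathbb Z^K:\|a\|_\infty\le1/K\}.$$
Allowing only the unit vectors $e_1,\dots,e_K$ would give the multi-armed bandit. We write $\pi(X)=(a_1,\dots,a_T)$. Two datasets are neighbors if they differ in one user.

**Definition 1.1** (Statistical privacy)**.** A policy is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\pi(X)\in E]\le e^\varepsilon\,\mathbb P[\pi(X')\in E]+\delta$$
for all neighbors $X,X'$ and events $E$. It is $\rho$-zCDP (zero-concentrated DP) if the Rényi divergences satisfy $\mathrm D_\alpha(\pi(X)\|\pi(X'))\le\rho\alpha$ for all neighbors and all $\alpha>1$.

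**Definition 1.2** (Computational privacy [MPRV09])**.** Let $T$ and $B$ be polynomially bounded in $K$. A family of policies indexed by $K$ is *computationally $(\varepsilon,\delta)$-DP* if for every polynomial size bound there is a function $\mathrm{negl}(K)=K^{-\omega(1)}$ such that
$$\mathbb P[D(\pi(X))=1]\le e^\varepsilon\,\mathbb P[D(\pi(X'))=1]+\delta+\mathrm{negl}(K)$$
for all neighbors $X,X'$ and all randomized circuits $D$ of that size.

The circuit may depend on $X$ and $X'$. The *joint* version of each definition removes $a_t$ from the output when the neighbors differ in user $t$. It is a weaker requirement, and it is the usual one in private reinforcement learning [VBKW20].

**Assumption 1.3** (LWE [Reg09])**.** Let $N$ and a power of two $q\ge n$ be polynomially bounded in $n$. Draw $A\in\mathbb Z_q^{n\times N}$ and $s\in\mathbb Z_q^n$ uniformly. Let $\chi\in\mathbb Z^N$ have independent discrete Gaussian entries of standard deviation $\sqrt n$, conditioned on $[-n,n]$. Then polynomial-size circuits distinguish $(A,\ s^\top A+\chi^\top)$ from uniform with only negligible advantage.

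**Lemma 1.4** (zCDP facts [BS16])**.**

- *Adding $N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\ell$ is $\ell^2/(2\sigma^2)$-zCDP.*
- *An $(\varepsilon,0)$-DP mechanism is $\varepsilon^2/2$-zCDP.*
- *The zCDP parameters of independent mechanisms add.*
- *A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

For $\varepsilon\le1$, the choice $\rho=\varepsilon^2/(9\ln(e/\delta))$ therefore gives $(\varepsilon,\delta)$-DP.

**Minimax regret.** An instance is a distribution $\nu$ on $\mathcal X$, with mean $\mu$, from which users are drawn independently. For the class $\Pi_{\mathcal C}$ of policies meeting a privacy constraint $\mathcal C$, put
$$\mathcal R_{\nu,\pi}(T)=T\max_{a\in\mathcal A}\langle a,\mu\rangle-\mathbb E\sum_{t=1}^Tr_t,\qquad \mathcal R^{\rm minimax}_{\mathcal C}(T)=\inf_{\pi\in\Pi_{\mathcal C}}\sup_\nu\mathcal R_{\nu,\pi}(T).$$

**Main results.** The notations $\tilde O$ and $\tilde\Theta$ hide logarithms of $K$, $T$ and $1/\delta$. Our lower bounds lose no logarithms.

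**Theorem 1.5** (The cube)**.** *Let $\mathcal A=\mathcal A_\infty$, $40\log_2(KT)\le B\le K$, $\varepsilon,\rho\in(0,1]$ and $0<\delta\le1/T$, and let $K$ be sufficiently large.*

*(i) With no computational assumption,*
$$\mathcal R^{\rm minimax}_{(\varepsilon,\delta)\text{-DP}}(T)=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT/B}+\frac K{\varepsilon\sqrt B}\Big\}\Big).$$
*The same holds for $\rho$-zCDP with $\sqrt\rho$ in place of $\varepsilon$.*

*(ii) Let $T\le K^{O(1)}$. Every computationally $(\varepsilon,\delta)$-DP family has worst-case regret*
$$\Omega\Big(\min\Big\{T,\ \sqrt{KT/B}+\frac{\sqrt K}\varepsilon\Big\}\Big).$$
*If Assumption 1.3 holds and $B\ge K^\gamma$ for a constant $\gamma>0$, a polynomial-time family attains this bound up to logarithms.*

*(iii) Let $T\le K^{O(1)}$. If $B=O(\log K)$ or $\mathsf{NP}\subseteq\mathsf{P/poly}$, the lower bound in (i) also holds under computational $(\varepsilon,\delta)$-DP.*

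For example, take $\varepsilon=1$, $\delta=T^{-\log_2 T}$, $B=T$ and $K=T^{3/2}$. Every statistically private policy has linear regret, whatever its running time. Under LWE, an efficient computationally private policy has regret $\tilde O(T^{3/4})$.

**Theorem 1.6** (A structured class)**.** *Let $T$ be a sufficiently large power of two, $K=T^{10}$, $B=T$ and $\mathcal A=\mathcal A_1$. The class $\mathcal E_T$ of instances defined in Section 4 has the following properties.*

*(i) Under Assumption 1.3, for $\varepsilon\in(0,1]$, a polynomial-time computationally $(\varepsilon,0)$-DP family has regret $O(\log^2T/\varepsilon)$ on all of $\mathcal E_T$.*

*(ii) If $\varepsilon\le\ln T$ and $\delta\le1/(4T)$, every jointly $(\varepsilon,\delta)$-DP policy has regret more than $T/8$ on some instance in $\mathcal E_T$.*

*(iii) Suppose a polynomial-time family is jointly computationally $(\varepsilon,\delta)$-DP, with $\varepsilon$ constant and $\delta$ negligible. If its regret on all of $\mathcal E_T$ is at most $T/8$ for all large $T$, then semi-honest oblivious transfer exists.*

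**Scope.** The separations use exact rewards and weights with polynomially many bits. We claim none for rewards observed with additive noise. Our lower bounds protect a user's whole vector, whereas [Zho] changes a single entry. Oblivious transfer is shown to be necessary only for the class $\mathcal E_T$.

## 2 Warm Up: Reading Arms in Secret

We begin with the upper bounds of Theorem 1.5, since they show what a lower bound has to overcome.

Computational DP is known to be more powerful than statistical DP when two parties hold the data [MMP+10]. With a trusted curator, Groce, Katz and Yerukhimovich [GKY11] proved barriers to a separation. Bun, Chen and Vadhan [BCV16] obtained one against efficient statistical mechanisms. Ghazi et al. [GIK+23] obtained one against all statistical mechanisms, for a task built for the purpose and under assumptions that include differing-inputs obfuscation. We know of no earlier separation for regret. Work on private linear bandits such as [HGFD22] is statistical, and [GPP21] uses encryption to hide data from the agent itself.

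Our policy combines two known ideas. First, privacy is amplified when the observer does not know which coordinates of a user were read. Chen et al. [CSÖK23] show this for mean estimation, and Luu [Luu26] shows it for jointly private bandits. Both keep the choice of coordinates out of the observer's view, whereas here every action is published. Second, private information retrieval [KO97] hides an index inside a public query. Covert learning [CK21] likewise hides what a learner's queries are for.

The link between the two ideas is that a linear reward already performs the server's computation in the retrieval scheme based on the encryption of [Reg09; PVW08]. The user does nothing except experience her reward.

Set
$$q=16K^3M^2,\qquad Q=4KMq,\qquad h=\lfloor B/\log_2Q\rfloor-1.$$
For $K\ge32$ we have $\log_2Q\le18\log_2(KT)$. Hence $B\ge40\log_2(KT)$ gives $h\ge1$ and $h=\Omega(B/\log(KT))$.

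A *base action* is an element of $\{\pm1/K\}^K$ for the cube, and a unit vector for the ball. For a base action $v$ and a matrix $G$ with at most $h$ rows $G_j\in\{0,\dots,q-1\}^K$, define
$$a(v,G)=(1-1/M)\,v+2^{-B}\sum_jQ^{j-1}G_j .$$

**Lemma 2.1.** *The vector $a(v,G)$ is a valid action within $\ell_1$-distance $2/M$ of $v$. For every $x\in\mathcal X$, the vector $Gx$ can be computed efficiently from $\langle a(v,G),x\rangle$.*

*Proof.* Since $2^B\ge Q^{h+1}\ge KMQ^h$, the entries of the second term lie in $[0,1/(KM)]$. Also $2^B(1-1/M)v\in Q^h\mathbb Z^K$. These two facts give the first claim.

For the integer vector $\xi=Mx$,
$$2^BM\langle a(v,G),x\rangle\equiv\sum_jQ^{j-1}\langle G_j,\xi\rangle\pmod{Q^h}.$$
Each $|\langle G_j,\xi\rangle|$ is less than $KMq=Q/4$. These integers can therefore be read off one at a time as signed base-$Q$ digits. □

Let $m=\lfloor h/2\rfloor$. A *reader* is an algorithm that in round $t$ chooses a base action $v_t$ and $m$ subsets of $[K]$, and is told the sum of $x_t$ over each subset.

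**Lemma 2.2.** *Suppose Assumption 1.3 holds, $T\le K^{O(1)}$, $K^\gamma\le B\le K$ and $K$ is large. Every polynomial-time reader can be run exactly by a polynomial-time policy with $\|a_t-v_t\|_1\le2/M$. If the sequence $(v_1,\dots,v_T)$ is $(\varepsilon,\delta+\mathrm{negl}(K))$-DP, then the policy is computationally $(\varepsilon,\delta)$-DP.*

*Proof.* Let $n=\lceil K^{\gamma/2}\rceil\le m$ and $\Lambda=4K^2M$. Suppose the reader asks for subsets $S_1,\dots,S_m$. The policy draws a fresh $A\in\mathbb Z_q^{n\times K}$ and fresh pairs $(s_j,\chi_j)$ as in Assumption 1.3, and sets
$$c_j=A^\top s_j+\chi_j+\Lambda\mathbb 1_{S_j}\bmod q .$$
It stacks $A$ and $c_1^\top,\dots,c_m^\top$ into a matrix $G$ and plays $a(v_t,G)$.

Put $\xi=Mx_t$. By Lemma 2.1 the policy can compute
$$\langle c_j,\xi\rangle-s_j^\top A\xi\equiv\langle\chi_j,\xi\rangle+\Lambda\langle\mathbb 1_{S_j},\xi\rangle\pmod q.$$
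The first term on the right has absolute value at most $nKM\le\Lambda/4$. The second is a multiple of $\Lambda$ of absolute value at most $q/4$. Rounding the centered residue to a multiple of $\Lambda$ thus recovers the subset sum, for every $x_t\in\mathcal X$.

For privacy, fix the dataset and the reader's coins. Decoding never fails, so this fixes all base actions and subsets. By Assumption 1.3 we can replace the $Tm$ vectors $c_j$ by uniform vectors, one at a time. Hence $\pi(X)$ is computationally indistinguishable from $(a(v_t,U_t))_{t\le T}$, where the $U_t$ are independent uniform matrices. The latter sequence is a post-processing of $(v_t)_{t\le T}$. Applying this to both neighbors proves the claim. □

*Proof of the upper bounds in Theorem 1.5.* Use epochs of lengths $N=1,2,4,\dots$. Each epoch produces an estimate $\hat\mu$ from its own users, and the next epoch has base action $\mathrm{sign}(\hat\mu)/K$. The regret per round in that next epoch is at most
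$$\min\Big\{2,\ \frac2K\|\hat\mu-\mu\|_1+\frac2M\Big\}.\tag{1}$$
The arms that we read will not depend on the data, so each user affects only one estimate. By Lemma 1.4, it suffices to make each estimate $\rho$-zCDP.

**Statistical Case.** Let the rows of $G$ be $h$ unit vectors, running through the arms in a fixed cyclic order. The vector of per-arm sums in an epoch has $\ell_2$-sensitivity $2\sqrt h$, so we add Gaussian noise of variance $2h/\rho$. The actions are a post-processing of the noisy sums.

If $N\ge K/h$, every arm is read at least $Nh/(2K)$ times. Dividing each noisy sum by its number of readings gives
$$\mathbb E|\hat\mu_i-\mu_i|\le\sqrt{\frac{2K}{Nh}}+\frac{2K}{Nh}\sqrt{\frac{2h}\rho}.$$
If $N<K/h$, take any estimate and bound (1) by $2\le2\sqrt{K/(Nh)}$. Summing over epochs gives regret $O(\sqrt{KT/h}+K\log T/\sqrt{h\rho})$.

**Computational Case.** We use the coordinate subsampling of [CSÖK23] with Laplace noise. Read each entry $x_{t,i}$ independently with probability $p=m/(2K)$. Add Laplace noise of scale $\beta=1+3p\sqrt{K/\rho}$ to each arm's sum, and divide by $Np$.

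Fix a user and an arm. Relative to the law of the noisy sum without this user, its law with her has density in
$$\big[1-p+pe^{-1/\beta},\ 1-p+pe^{1/\beta}\big]\subseteq\big[e^{-p/\beta},\ e^{2p/\beta}\big].$$
So each noisy sum is $(3p/\beta,0)$-DP. The $K$ sums are independent given the data, so together they are zCDP with parameter $9Kp^2/(2\beta^2)\le\rho$.

If $Np\ge1$, then
$$\mathbb E|\hat\mu_i-\mu_i|\le\frac1{\sqrt{Np}}+\frac\beta{Np}\le\frac2{\sqrt{Np}}+\frac3N\sqrt{\frac K\rho}.$$
Otherwise (1) is at most $2/\sqrt{Np}$. The total regret is $O(\sqrt{KT/m}+\sqrt{K/\rho}\,\log T)$.

To obtain a polynomial-time reader, read at most $m$ entries of each user, and sample the signs of the noisy sums to accuracy $2^{-K}$. The cap matters with probability at most $Te^{-m/6}$. Both changes therefore have a negligible effect on privacy and regret, and Lemma 2.2 finishes the proof. □

The sequence $(a(v_t,U_t))_{t\le T}$ is statistically private and has low regret. It does not come from a bandit policy, because it uses sums that its own actions would not reveal. The separation is thus caused by bandit feedback, and it says nothing about a curator who sees all the data.

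## 3 General Case: Lower Bounds on the Cube

We now treat arbitrary policies. The method of [Zho] couples the reward tapes of two instances and shortens the tape of a rarely pulled arm. Luu [Luu26, Theorem 4] also uses the visibility of the pulled arm to prove a bound of order $K/\varepsilon$.

Two difficulties arise in our setting. One reward depends on all $K$ arms, so there are no tapes. An adaptive policy can also concentrate its measurements in whichever direction we plan to test.

For the first difficulty, we attach to each action a subspace of dimension at most $B$ that takes the role of the pulled arm. The construction is the standard maximal dissociated set argument [TV06]. Short kernel vectors are used in a similar way in [GLW+25] to compare integer and real sketches. For the second difficulty, we damp the heavily measured directions inside the van Trees identity [GL95]. The privacy step is then a fingerprinting argument [BUV14; CWZ23].

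**Lemma 3.1.** *For every $a\in\mathcal A_1$ there is a set $S\subseteq[K]$ with $|S|\le B$ and the following property. For each $j\notin S$, some $d_j\in\{0,\pm1\}^K$ is supported on $S\cup\{j\}$, has $j$-th entry $1$, and satisfies $\langle a,d_j\rangle=0$.*

*Proof.* Scan the coordinates in order. Add $j$ to $S$ unless $a_j$ is a $\{0,\pm1\}$-combination of the entries already chosen. This provides the vectors $d_j$.

The $2^{|S|}$ subset sums of $(a_i)_{i\in S}$ are distinct, since otherwise the last index involved in a collision would not have been added. They are multiples of $2^{-B}$ in an interval of length at most $1$. So $2^{|S|}\le2^B+1$. □

Let $V_a$ be the orthogonal complement of the vectors $d_j$, so that $\dim V_a=|S|\le B$. Every $y\in V_a^\perp$ satisfies
$$y=\sum_{j\notin S}y_jd_j.\tag{2}$$

*Proof of the lower bounds in Theorem 1.5.* Fix a policy with worst-case regret $\mathcal R$, and put $\Delta=\max\{80\mathcal R/T,\ 160/M\}$. If $\Delta>1/2000$, then $\mathcal R=\Omega(T)$ and we are done. So assume $\Delta\le1/2000$.

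For each other term $\Psi\ge1$ in the theorem, we will show that $T\Delta=\Omega(\Psi)$. Since $160T/M\le160/K^4$, this gives $\mathcal R=\Omega(\Psi)$ for large $K$.

**The instances.** Let $w(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$ and $w=0$ elsewhere. This density has a Lipschitz derivative. With $\psi=-w'/w$ and $u\sim w$, direct integration gives
$$\mathbb E|u|=\tfrac5{16},\quad\mathbb Eu^2=\tfrac17,\quad\mathbb E\psi(u)=0,\quad\mathbb E\psi(u)^2=10,\quad\|w'\|_1^2\le6,\quad\|w''\|_1\le6.$$
Draw $\zeta_0,\dots,\zeta_T\in\mathbb R^K$ with independent entries of density $w$. Define, coordinatewise,
$$\theta=\Delta\zeta_0,\qquad y_t=\theta+\zeta_t/2,\qquad x_t=\lfloor My_t\rfloor/M.$$
Given $\theta$, this is an instance with $\|\mu-\theta\|_\infty\le1/M$.

Put $\bar a=\frac KT\sum_ta_t\in[-1,1]^K$ and $\hat\theta=\frac5{16}\Delta\bar a$. Averaging the regret over $\theta$ gives
$$\mathbb E\big[\|\theta\|_1-\langle\bar a,\theta\rangle\big]\le K(\mathcal R/T+2/M)\le K\Delta/40.$$
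Expanding the square, we obtain
$$\mathbb E\|\hat\theta-\theta\|_2^2\le K\Delta^2\Big(\frac{25}{256}+\frac17-\frac58\Big(\frac5{16}-\frac1{40}\Big)\Big)\le\frac{K\Delta^2}{16}.\tag{3}$$

**Damping the measured directions.** Let $\Pi_t$ be the orthogonal projection onto $V_{a_t}$, and define
$$J=\sum_t\Pi_t,\qquad\lambda=\frac{10TB}K,\qquad P=(I+J/\lambda)^{-1},\qquad\phi=P(\hat\theta-\theta).$$
The matrix $P$ depends only on the published actions. We have $\operatorname{tr}J\le TB$. For $z\ge0$ we also have $(1+z)^{-1}\ge1-z$ and $z/(1+z)^2\le1/4$. Therefore
$$\operatorname{tr}P\ge0.9K,\qquad\sum_t\|\Pi_t\phi\|_2^2\le\frac\lambda4\|\hat\theta-\theta\|_2^2,\qquad\|\phi\|_2\le\|\hat\theta-\theta\|_2\le2\Delta\sqrt K.\tag{4}$$

Let $s_t=2\psi(\zeta_t)$, which is the gradient in $\theta$ of the log-density of $y_t$. It has mean $0$ and covariance $40I$. Set $Z_t=\langle\Pi_t\phi,s_t\rangle$.

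**Claim 3.2.** $\sum_t\mathbb EZ_t\ge K/10$.

Let $s_0=-\psi(\zeta_0)/\Delta$ be the gradient of the log-density of $\theta$. For a fixed action sequence, the divergence of $\phi$ in $\theta$ is $-\operatorname{tr}P$. Integrate by parts against the joint density of $\theta$ and that sequence, which vanishes on the boundary of $[-\Delta,\Delta]^K$. Summing over sequences gives
$$\sum_{t=1}^T\mathbb E\langle\phi,s_t\rangle=\mathbb E\operatorname{tr}P-\mathbb E\langle\phi,s_0\rangle\overset{(a)}{\ge}0.9K-\frac{\Delta\sqrt K}4\cdot\frac{\sqrt{10K}}\Delta\ge0.109K,\tag{5}$$
where (a) uses Cauchy–Schwarz with (3) and (4).

It remains to remove the part of $\phi$ outside $V_{a_t}$. Condition on $\theta$, the policy's coins and all $y_{t'}$ with $t'\ne t$. Then $a_t$ is fixed, and $\phi$ depends on $y_t$ only through $r_t$. By (2) and (4),
$$(I-\Pi_t)\phi=\sum_{j\notin S}c_j(r_t)\,d_j\qquad\text{with }|c_j|\le\sqrt K.$$
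Extend $c_j$ by zero to reward values that cannot occur, and define
$$F(\tau)=\mathbb E\,c_j\Big(\big\langle a_t,\lfloor M(y_t+\tau d_j)\rfloor/M\big\rangle\Big).$$

The vector $d_j$ is integral and orthogonal to $a_t$, so $F$ has period $1/M$. By Rolle's theorem, $F'$ vanishes somewhere in $(0,1/M)$.

Let $p$ be the density of $y_t$. Moving the shift onto $p$ shows that $F'(0)=\mathbb E[c_j(r_t)\langle d_j,s_t\rangle]$. It also shows that $F'$ is Lipschitz with constant at most
$$\sqrt K\,\|\partial_{d_j}^2p\|_1\le\sqrt K\cdot24\|d_j\|_1^2\le24K^{5/2}.$$
Hence $|F'(0)|\le24K^{5/2}/M$. Summing over $j$ and $t$, the removed part contributes at most $24TK^{7/2}/M\le24/\sqrt K$. Together with (5), this proves the claim for $K\ge256$.

**Non-private term.** The vectors $\Pi_ts_t$ are martingale differences, so $\mathbb E\|\sum_t\Pi_ts_t\|_2^2\le40TB$. By Claim 3.2 and (3),
$$\frac K{10}\le\mathbb E\Big\langle\phi,\sum_t\Pi_ts_t\Big\rangle\le\frac{\Delta\sqrt K}4\sqrt{40TB}.$$
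Thus $T\Delta=\Omega(\sqrt{KT/B})$ for every policy.

For the privacy terms, form $X'$ by redrawing user $t$ given $\theta$. For fixed $\theta$ and $s_t$, regard $\langle\Pi_t\phi,s_t\rangle$ as a function $f$ of the action sequence. Then $Z_t=f(\pi(X))$, and we set $Z_t'=f(\pi(X'))$.

The pair $(\theta,\pi(X'))$ has the same law as $(\theta,\pi(X))$ and is independent of $s_t$. So $\mathbb EZ_t'=0$ and $\mathbb EZ_t'^2=40\,\mathbb E\|\Pi_t\phi\|_2^2$. By Cauchy–Schwarz, (3) and (4),
$$\sum_t\sqrt{\mathbb EZ_t'^2}\le\sqrt{T\cdot40\cdot\frac\lambda4\cdot\frac{K\Delta^2}{16}}=\frac52\,T\Delta\sqrt B.\tag{6}$$

**$(\varepsilon,\delta)$-DP Case.** Condition on $\theta$, $\zeta_t$ and both datasets. By (4), $|f|\le R:=2\Delta\sqrt K\|s_t\|_2$, and $\mathbb ER\le13\Delta K$. Apply DP to the test $f_+/R$ in one direction and to $f_-/R$ in the other. Since $e^\varepsilon-1\le2\varepsilon$, averaging gives
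$$\mathbb EZ_t\le\mathbb EZ_t'+2\varepsilon\,\mathbb E|Z_t'|+2\delta\,\mathbb ER.\tag{7}$$
Summing over $t$,
$$\frac K{10}\overset{(a)}{\le}5\varepsilon T\Delta\sqrt B+26\delta T\Delta K\overset{(b)}{\le}5\varepsilon T\Delta\sqrt B+\frac K{20},$$
where (a) uses Claim 3.2 and (6), and (b) holds whenever $\delta\le2/T$. Hence $T\Delta=\Omega(K/(\varepsilon\sqrt B))$.

**$\rho$-zCDP Case.** The Rényi bound at order $2$ gives $\chi^2(\pi(X)\|\pi(X'))\le e^{2\rho}-1\le7\rho$. Apply Cauchy–Schwarz under the same conditioning, and then Jensen's inequality, to get $\mathbb EZ_t\le\sqrt{7\rho\,\mathbb EZ_t'^2}$. Claim 3.2 and (6) now give $T\Delta=\Omega(K/\sqrt{\rho B})$. This completes part (i).

**Computational Case.** Suppose $\Pi_t$ and $P$ can be computed from the actions by circuits of polynomial size. Then the tests $f_\pm/R$ can be implemented to negligible error by circuits of a fixed polynomial size, with $\zeta_0$ and $s_t/\|s_t\|_2$ hard-wired to $2K$ bits. So (7) holds with $\delta+\mathrm{negl}(K)\le2/T$ in place of $\delta$.

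For part (ii), run the argument with $P=\Pi_t=I$. Claim 3.2 is then immediate from (5), and $\mathbb EZ_t'^2\le\frac52K\Delta^2$ by (3). We obtain $K/10\le4\varepsilon T\Delta\sqrt K+K/20$, so $T\Delta=\Omega(\sqrt K/\varepsilon)$.

For part (iii), note that the scan in Lemma 3.1 solves $K$ signed subset-sum problems, each on at most $B$ numbers. This has polynomial-size circuits if $\mathsf{NP}\subseteq\mathsf{P/poly}$, or by exhaustive search if $B=O(\log K)$. Rational linear algebra then gives $\Pi_t$ and $P$, and the $(\varepsilon,\delta)$-DP argument applies. □

## 4 Structured Case: Linear versus Polylogarithmic Regret

In Section 2 the secret was a random choice of arms. Here it is one user's data, which the agent must use to decide what to ask another user. Our converse is modeled on the result that private information retrieval implies oblivious transfer [DMO00], and on related results for two-party DP [HMSS19]. The extra difficulty is that a bandit policy gives a retrieval protocol with constant leakage and an advantage of only $1/(2T)$.

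**The class $\mathcal E_T$.** Write $K/2=2^L$. The arms are as follows.

- There are $K/2$ *payoff arms*, indexed by $\{\pm1\}^L$.
- There is one *flag arm*.
- The *pad arms* are indexed by $\mathcal U=[L]\times[\lfloor(K/2-1)/L\rfloor]$, so $|\mathcal U|\ge K/4$. We write $\ell(u)$ for the first component of $u\in\mathcal U$.
- Any remaining arms have reward $0$.

The class has one instance for each $b\in\{\pm1\}^L$ and $z\in\{\pm1\}^{\mathcal U}$. A user's payoff entries are independent signs, with mean $1/2$ on arm $b$ and mean $0$ elsewhere. Independently of these, she is of one of two equally likely types.

- A *dense* user has flag $1/4$ and pad entries $z/4$.
- A *sparse* user has flag $0$ and pad entries $c\,e_u/4$, where $u$ is uniform in $\mathcal U$ and $c=z_ub_{\ell(u)}$.

The best action is $e_b$. Every other arm has mean at most $1/4$ in absolute value.

*Proof of Theorem 1.6(i).* We describe a reader. It takes the first $2n_0$ users in pairs and plays a fixed base action for them, where $n_0=\lceil64L\ln(LT)/\varepsilon\rceil$.

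From the first user of a pair, it reads the flag and the sum of all pad entries. For each binary digit of the index, it also reads the sum over the pad arms where that digit is $1$. These are at most $\log_2K+2\le m$ sums, and for a sparse user they reveal $(u,c)$. From the second user it reads the flag and entry $u$.

If the answers fit a sparse user followed by a dense user, the pair adds $c$ times the sign of that entry to counter $\ell(u)$. Otherwise it adds nothing. After the last pair, the reader adds Laplace noise of scale $2/\varepsilon$ to the $L$ counters. It then plays the payoff arm named by their signs.

On any dataset, a pair changes at most one counter, by $\pm1$. The base actions are therefore $(\varepsilon,0)$-DP. Sampling the signs to accuracy $2^{-K}$ gives a polynomial-time reader, and Lemma 2.2 applies.

On an instance of $\mathcal E_T$, each pair adds $b_\ell$ to counter $\ell$ with probability $1/(4L)$, and it never adds $-b_\ell$. By the Chernoff and Laplace tail bounds, with probability at least $1-1/T$ every counter receives at least $8\ln(LT)/\varepsilon$ votes and smaller noise. The regret is $O(n_0)=O(\log^2T/\varepsilon)$. □

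*Proof of Theorem 1.6(ii) and (iii).* We will use the following fact twice. If $\sigma$ is a vector of independent uniform signs and $W$ is any random variable, then Pinsker's inequality and independence give
$$\sum_i\mathbb E\big[\mathbb E[\sigma_i\mid W]^2\big]\le2\sum_iI(\sigma_i;W)\le2I(\sigma;W).\tag{8}$$
All entries in this section are multiples of $1/4$, so a reward takes at most $2^{B+4}$ values.

Suppose that $\pi$ has regret at most $T/8$ on all of $\mathcal E_T$. Draw $b$ and $z$ uniformly, and let $f=\frac1T\sum_t|a_{t,b}|\in[0,1]$. The regret in round $t$ is at least $(1-|a_{t,b}|)/4$, so $\mathbb Ef\ge1/2$.

A *blank* user is drawn in the same way as a real one, except that $c$ is an independent uniform sign.

**Claim 4.1.** *If all users are blank, then $\mathbb Ef\le1/4$.*

Compare with the law $\mathbb P_0$ in which payoff arm $b$ also has mean $0$. Under $\mathbb P_0$ the run is independent of $b$, so $\mathbb E_0f\le2/K$.

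Condition on the policy's coins and on all entries outside the payoff arms. These have the same law in both cases. Given the past, the likelihood ratio of $r_t$ is $1+g_b/2$, where $g_b=\mathbb E_0[x_{t,b}\mid r_t,\text{past}]$. Round $t$ thus contributes
$$\mathbb E_0[-\ln(1+g_b/2)]\le\mathbb E_0g_b^2/4$$
to the KL divergence. By (8), the total divergence averaged over $b$ is at most $T(B+4)/K=o(1)$. Pinsker's inequality gives the claim.

**A two-party experiment.** The value $b$ and a uniform $t\in[T]$ are public.

- Alice draws $z$, real users $1,\dots,t-1$ and blank users $t+1,\dots,T$.
- Bob draws user $t$ as a sparse blank user with data $(u,c)$. This does not require $z$.
- Bob runs $\pi$. In each round $t'\ne t$, he sends $a_{t'}$ to Alice and receives $r_{t'}$. At the end he computes $Y=f\,c\,b_{\ell(u)}\in[-1,1]$.

Let $W$ be the transcript, including $b$ and $t$, and let $V$ be Alice's view. Put $g(W,j)=\mathbb E[z_j\mid W]$. In any two-party protocol, the parties' private coins are independent given the transcript. So $g(W,j)$ is also the mean of $z_j$ given Bob's whole view. Let $u'$ be a fresh uniform element of $\mathcal U$. The experiment has three properties.

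*Bob learns something about $z_u$.* Change the users from blank to real, one at a time. By Claim 4.1, this raises $\mathbb Ef$ by at least $1/4$ in total. The change at user $t$ matters only if she is sparse, and then its likelihood ratio is $1+c\,z_ub_{\ell(u)}$. That step therefore contributes $\frac12\mathbb E[Yz_u\mid t]$. Summing over $t$ gives
$$\mathbb E[Yz_u]\ge\frac1{2T}.\tag{9}$$

*Bob learns almost nothing about a fresh position.* He receives fewer than $T$ rewards, so $I(z;W)\le T(B+4)$. By (8),
$$\mathbb E\,g(W,u')^2\le\frac{2T(B+4)}{|\mathcal U|}\le16\,T^{-8}.\tag{10}$$

*Alice cannot locate $u$.* Condition on $b$, $t$, Alice's coins and user $t$. Then $V$ is an efficiently computable function of the actions other than $a_t$. Running $\pi$ with an independent copy of user $t$ makes $u$ independent of Alice's view. Joint privacy therefore gives
$$\mathbb E\,D(V,u)\le e^\varepsilon\,\mathbb E\,D(V,u')+\delta\tag{11}$$
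for every test $D$ with values in $[0,1]$. Under computational privacy, (11) holds for polynomial-size $D$ up to a negligible term.

**Statistical Case.** Take $D=|g|$. Then
$$\frac1{2T}\overset{(a)}{\le}\mathbb E[Y\,g(W,u)]\le\mathbb E|g(W,u)|\overset{(b)}{\le}4e^\varepsilon T^{-4}+\delta\le\frac4{T^3}+\frac1{4T},$$
where (a) is (9) after conditioning on Bob's view, and (b) uses (10) and (11). This is false for large $T$, which proves (ii).

**Computational Case.** In oblivious transfer, Alice holds signs $\alpha_0,\alpha_1$ and Bob holds a bit $i^*$. Bob should learn $\alpha_{i^*}$ and nothing about the other sign, and Alice should not learn $i^*$.

We use the amplification theorem of Wullschleger [Wul07]. It gives a constant $c_0>0$ with the following property. Suppose a polynomial-time protocol has error at most $c_0$, and each efficient semi-honest party has advantage at most $c_0$ in guessing the bit it should not learn. Then semi-honest oblivious transfer exists. We make all three quantities $o(1)$.

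The parties run two groups, numbered $0$ and $1$, of $R=T^7$ independent experiments each. Bob secretly *marks* each experiment of group $i^*$ independently with probability $p=T^{-4}$. In each experiment he then announces an index $\tilde u$, which is $u$ if the experiment is marked and a fresh $u'$ otherwise. In group $i$, Alice replies with $\alpha_iz_{\tilde u}$. Bob multiplies each marked reply by its $Y$ and outputs the sign of the sum.

*Correctness.* By (9), the sum of $Yz_u$ over the marked experiments has mean at least $pR/(2T)=T^2/2$. Its variance is at most $pR=T^3$. By Chebyshev's inequality, Bob errs with probability at most $4/T$.

*Alice's privacy.* Given the rest of Bob's view, the replies in the other group are independent signs with means $\pm g(W,u')$. By (10), their expected KL divergence from uniform signs is at most $16RT^{-8}=16/T$. So Bob's advantage is $O(T^{-1/2})$.

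*Bob's privacy.* Let $\mathbb Q_1$ and $\mathbb Q_0$ be the laws of $(V,u)$ and $(V,u')$. Alice's view of group $i^*$ has law $((1-p)\mathbb Q_0+p\mathbb Q_1)^{\otimes R}$. Her view of the other group is independent of it and has law $\mathbb Q_0^{\otimes R}$. It suffices to show that these two laws are hard to distinguish.

Fix a polynomial size bound. We claim that for large $T$ there is a law $\tilde{\mathbb Q}\le e^\varepsilon\mathbb Q_0$ that no circuit of this size distinguishes from $\mathbb Q_1$ with advantage above $T^{-8}$. This is the dense model argument of [RTTV08; MPRV09], which we recall.

If the claim fails, the minimax theorem gives a mixture of circuits and their negations whose mean under $\mathbb Q_1$ exceeds its mean under every such $\tilde{\mathbb Q}$ by $T^{-8}$. By Hoeffding's inequality and a union bound over inputs, an average $\bar D$ of polynomially many of them keeps a gap of $T^{-8}/2$. Choose $\tilde{\mathbb Q}$ to have density $e^\varepsilon$ on the $e^{-\varepsilon}$ fraction of $\mathbb Q_0$ where $\bar D$ is largest, splitting ties. Thresholds of $\bar D$ have polynomial size, so (11) gives
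$$\tilde{\mathbb Q}(\bar D>y)=\min\{1,\ e^\varepsilon\mathbb Q_0(\bar D>y)\}\ge\mathbb Q_1(\bar D>y)-\mathrm{negl}(K)$$
for every $y$. Integrating over $y\in[0,1]$ contradicts the gap, and the claim follows.

Now replace $\mathbb Q_1$ by $\tilde{\mathbb Q}$ in one experiment at a time, hard-wiring the other experiments into the circuit. This changes Alice's acceptance probability by at most $RT^{-8}=1/T$. After the replacement,
$$\chi^2\big((1-p)\mathbb Q_0+p\tilde{\mathbb Q}\,\big\|\,\mathbb Q_0\big)\le p^2e^\varepsilon.$$
The $R$-fold products are therefore within total variation distance $\sqrt{Rp^2e^\varepsilon}=O(T^{-1/2})$. Alice's advantage is $o(1)$, which proves (iii). □
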